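# OPTIMAL PROXIMITY-BASED BARRIER UPDATES IN A FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT ALGORITHM FOR LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Asadi, Mansouri and Zangiabadi proposed an infeasible interior-point algorithm that takes one full-Newton step per iteration and computes the barrier update $\theta$ from the current proximity $\delta$ alone. With their rule it needs order $n$ iterations per digit of accuracy. We determine the best order attainable in this way, under the usual assumption that the starting point dominates an optimal solution. Changing only the function $\theta=F(\delta)$, we obtain $O(\sqrt n)$ iterations per digit, and no rule does better. Our rule is not monotone. For non-increasing rules that keep $\delta\le1/5$ even when $\delta$ is known only up to a factor 2, we prove that the best worst-case bound is $\sqrt n\,2^{\Theta(\sqrt{\log n})}$.

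*Mathematics Subject Classification.* 90C51, 90C05, 90C60.

*Key words and phrases.* linear optimization, infeasible interior-point method, adaptive updating, feedback, iteration complexity.

## 1. Introduction

Interior-point methods (IPMs) for linear optimization (LO) gain a digit of accuracy in $O(\sqrt n)$ Newton steps when they start from a well-centered feasible point. Without such a point, the same bound can be obtained by changing the problem, as in the self-dual embedding of Ye, Todd and Mizuno [16]. Infeasible IPMs (IIPMs) keep the original problem and remove the infeasibility along the way. Mizuno [10] obtained $O(n)$ iterations per digit for such a method. Roos [12] reached this bound with full-Newton steps and made a conjecture that would have reduced it to $O(\sqrt n)$. Gu and Roos [3] refuted the conjecture. Later versions dispense with centering steps [9, 13], but $O(n)$ remains the best published bound that we know for algorithms of this type. The recent method of Jiang, Kyng and Zöcklein [5] needs only logarithmically many iterations, but each of them solves a nonlinear equation.

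Several authors have tried to accelerate these algorithms by adapting the barrier update $\theta$ [1, 6, 8]. Asadi, Mansouri and Zangiabadi [1] choose $\theta$ as a function of the current proximity $\delta$ and then perform one full-Newton step. In contrast with the adaptive methods of Mizuno, Todd and Ye [11], the choice is made before the search direction is known. There is no line search, no rejected step and no record of earlier iterations. However, the inequality that defines their rule forces $\theta\le1/n$. This leaves open how much can be gained by adapting $\theta$ to $\delta$.

In this paper we answer that question. We keep the starting point, search direction and proximity measure of [1], and vary only the rule $\theta=F(\delta)$, which may depend on $n$ but on no other data. Under assumption (1) below, and with the logarithmic factor $L$ of (2), we prove the following.

* A non-monotone rule needs $O(\sqrt n\,L)$ iterations (Theorem 3.9). Every rule that keeps the iterates positive needs $\Omega(\sqrt n\,L)$ iterations on some problem (Theorem 4.1).
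* A continuous non-increasing rule needs $\sqrt n\,2^{O(\sqrt{\log n})}L$ iterations and keeps $\delta\le1/5$, even if it receives $\delta$ only up to a factor 2 (Theorem 3.7).
* Every non-increasing rule with this tolerance needs $\sqrt n\,2^{\Omega(\sqrt{\log n})}$ iterations, for some problem with $L=\log n$ and some such estimates of $\delta$ (Theorem 4.4).

The admissible size of $\theta$ is governed by a speed that the algorithm does not observe. We show that this speed changes slowly and is $O(\sqrt n)$ in the mean square, although it can reach order $n$. The optimal rule steers $\delta$ so that its value stores an estimate of the speed.

Some of the ideas have precedents. Counting steps by an integral along the central path goes back to Sonnevend, Stoer and Zhao [14]. Controlling steps in the 4-norm and charging short steps to an energy appears in the work of Mądry [7] and Vladu [15] on structured problems. Step selection was treated as feedback control by Gustafsson, Lundh and Söderlind [4]. Our tracking of the speed resembles the adjustable quantizers of Brockett and Liberzon [2], whose controllers, unlike ours, have a memory.

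Section 2 describes the algorithm. Section 3 analyzes it and constructs the two rules. The lower bounds are proved in Section 4, and Section 5 concludes the paper.

Products, quotients and functions of vectors are taken componentwise, and $e$ is the vector of ones. We write $\|\cdot\|$ and $\|\cdot\|_4$ for the 2-norm and the 4-norm, and often use $\|\xi\xi'\|\le\|\xi\|_4\|\xi'\|_4$ and $\|\xi\|_4\le\|\xi\|\le n^{1/4}\|\xi\|_4$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A subscript $k$ refers to the $k$th iterate, and a superscript $+$ to the next iterate.

### 1.1. The LO problem and the starting point

Let $A\in\mathbb R^{m\times n}$ have rank $m$, with $n\ge2$. We study the pair

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

As in [12], we assume throughout that a number $\zeta>0$ is given and that some optimal solution $(x^*,y^*,s^*)$ satisfies

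$$\|x^*+s^*\|_\infty\le\zeta.\tag{1}$$

The starting point is $(x^0,y^0,s^0)=(\zeta e,0,\zeta e)$, with residuals $r_b^0=b-Ax^0$ and $r_c^0=c-s^0$. For an accuracy $0<\varepsilon\le R/2$ we put

$$L=\log\frac R\varepsilon,\qquad\text{where } R=\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}.\tag{2}$$

## 2. The one-step infeasible IPM

This section recalls the method of [1] and introduces the speed of an iterate.

### 2.1. The perturbed problems and the proximity

An *iterate* with parameter $\nu\in(0,1]$ is a solution of

$$Ax=b-\nu r_b^0,\qquad A^Ty+s=c-\nu r_c^0,\qquad x,s>0.\tag{3}$$

These are the constraints of the perturbed problems of [12]. With an iterate we associate

$$\mu=\nu\zeta^2,\qquad v=\sqrt{xs/\mu},\qquad z=e-v,\qquad\delta=\|z\|.$$

The starting point is an iterate with $\nu=1$ and $\delta=0$.

### 2.2. The search directions and the speed

Given $\theta\in(0,1)$, the direction of [1], which builds on [9, 17], solves

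$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=(1-\theta)\mu v-xs.\tag{4}$$

The full step satisfies the equations in (3) with $\nu^+=(1-\theta)\nu$. Put $\pi=x/v$, $d_x=\Delta x/\pi$ and $d_s=\pi\Delta s/\mu$. Then $d_x+d_s=z-\theta e$, and

$$\frac{x^+}{x}=e+\frac{d_x}v,\qquad\frac{s^+}s=e+\frac{d_s}v,\qquad(v^+)^2=v+\frac{d_xd_s}{1-\theta}.\tag{5}$$

Let $P$ be the orthogonal projection onto $\mathcal L=\{\xi:A(\pi\xi)=0\}$, and let $P'=I-P$. The vectors $\bar x=x^0-x^*$ and $\bar s=s^0-s^*$ lie between $0$ and $\zeta e$. With $a_x=\nu\bar x/\pi$ and $a_s=\pi\bar s/\zeta^2$, the first two equations of (4) say that

$$d_x+\theta a_x\in\mathcal L,\qquad d_s+\theta a_s\in\mathcal L^\perp.$$

Define $u$ and $w$ as the unique vectors with

$$u+a_x\in\mathcal L,\qquad w+a_s\in\mathcal L^\perp,\qquad u+w=-e.\tag{6}$$

Explicitly, $u=P(a_s-e)-P'a_x$. By linearity,

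$$d_x=\theta u+Pz,\qquad d_s=\theta w+P'z.\tag{7}$$

We call $\sigma=\|u\|_4$ the *speed*, and write

$$S=\sigma+n^{1/4},\qquad N=\|u\|+\sqrt n,\qquad h=\theta S+\delta.\tag{8}$$

Thus $\|w\|_4\le S\le N$ and $\|w\|\le N$, and each of $\theta$, $\|d_x\|_4$, $\|d_s\|_4$ is at most $h$. These quantities serve only in the analysis.

### 2.3. The algorithm and its updating rule

A *rule* is a function $F:[0,\infty)\to(0,1)$ that may depend on $n$ only. The resulting method is shown in Figure 1.

---

**Figure 1: The algorithm with rule $F$**

**Input:** accuracy $\varepsilon$; a number $\zeta$ satisfying (1).

1. Set $(x,y,s):=(\zeta e,0,\zeta e)$ and $\nu:=1$.
2. If $\max\{x^Ts,\nu\|r_b^0\|,\nu\|r_c^0\|\}<\varepsilon$, stop.
3. Compute $\delta$ and set $\theta:=F(\delta)$.
4. Solve (4), add $(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$, set $\nu:=(1-\theta)\nu$, and return to 2.

---

We also consider runs in which step 3 uses $F(\tilde\delta)$ for an arbitrary *estimate* $\tilde\delta\in[\delta/2,2\delta]$. A rule is *tolerant* if all such runs, for every problem with $n$ variables satisfying (1) and every $\varepsilon$, keep $x,s>0$ and $\delta\le1/5$. The threshold $1/5$ is the one used in [1].

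## 3. Analysis of the algorithm

### 3.1. The effect of one full-Newton step

We begin with a standard estimate; compare [12] and [1, Lemma 3.8].

**Lemma 3.1.** *At the starting point, $\|u\|\le3\sqrt n$. At any iterate with $\delta\le1/5$, we have $e^T(x+s)\le3n\zeta$ and $\|u\|\le5n$.*

*Proof.* Let $\hat x=\nu x^0+(1-\nu)x^*$ and $\hat s=\nu s^0+(1-\nu)s^*$. By (3), $(x-\hat x)^T(s-\hat s)=0$. Hence

$$\nu\zeta\,e^T(x+s)\le x^T\hat s+s^T\hat x=x^Ts+\hat x^T\hat s\le\nu\zeta^2(\|v\|^2+n)\le3n\nu\zeta^2.$$

Since $0\le a_x\le s/(\zeta v)$ and $0\le a_s\le x/(\zeta v)$, both bounds on $u$ follow from $\|u\|\le\sqrt n+\|a_x\|+\|a_s\|$. □

The next lemma shows that the speed changes slowly.

**Lemma 3.2.** *Let $\delta\le1/5$, $\theta\le1/20$, $h\le2$, $x^+\ge x/10$ and $s^+\ge s/10$. Then $\|u^+-u\|=O(h)\min\{S,S^+\}$. In particular, $|\log(S^+/S)|=O(h)$.*

*Proof.* Put $\tilde u=(1-\theta)(\pi/\pi^+)u$ and $\tilde w=(\pi^+/\pi)w$. We have $\mathcal L^+=(\pi/\pi^+)\mathcal L$, so (6) gives $u^+-\tilde u\in\mathcal L^+$ and $w^+-\tilde w\perp\mathcal L^+$. These two orthogonal vectors have sum $(u-\tilde u)+(w-\tilde w)$. Therefore

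$$\|u^+-u\|\le2\|u-\tilde u\|+\|w-\tilde w\|.$$

By (5), $(\pi^+/\pi)^2=(1-\theta)(v+d_x)/(v+d_s)$. The entries of $v+d_x$ and $v+d_s$ lie between two positive absolute constants. So the multipliers $(1-\theta)\pi/\pi^+$ and $\pi^+/\pi$, and their inverses, differ from $e$ by $O(h)$ in the 4-norm. This gives $\|u^+-u\|=O(h)S$. Exchanging the two iterates gives the bound $O(h)S^+$. □

**Lemma 3.3.** *If $h\le1/20$, then the hypotheses of Lemma 3.2 hold, $\delta^+\le2h$, and*

$$\|2z^+-z-\theta^2u^2\|\le\theta^2\|u\|+O(h)(\delta+\theta^2S^2).\tag{9}$$

*Proof.* The first assertion follows from (5). Since $\|d_xd_s\|\le h^2$, we also have

$$\delta^+\le\|e-(v^+)^2\|\le\delta+\frac{h^2}{1-\theta}.$$

Thus $\delta^+\le2h$, and both $\delta^+$ and $h^2$ are $O(\delta+\theta^2S^2)$. The last equation of (5) can be written as

$$2z^+=z-d_xd_s-\frac\theta{1-\theta}d_xd_s+(z^+)^2.$$

Its last two terms have norm $O(h)(\delta+\theta^2S^2)$. Finally, (7) and $uw=-u^2-u$ give $\|d_xd_s+\theta^2u^2\|\le\theta^2\|u\|+2h\delta$. □

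### 3.2. Upper bound for the accumulated speed

The bound $\|u\|\le5n$ is the source of the usual updates of order $1/n$. On average, a much better bound holds.

**Lemma 3.4.** *There is an absolute constant $h_0\in(0,1/20]$ such that, if $h_k\le h_0$ for all $k<K$, then*

$$\sum_{k<K}\theta_k\|u_k\|^2=O(n)\Big(1+\sum_{k<K}\theta_k\Big).$$

*Proof.* Let $\Phi=(\bar s^Tx+\bar x^Ts)/\zeta^2$. By Lemma 3.1, $0\le\Phi\le3n$. We have $\Phi^+-\Phi=a_s^Td_x+a_x^Td_s$ and $a_x^Ta_s\le n$. The identity $(d_x+\theta a_x)^T(d_s+\theta a_s)=0$ therefore gives

$$-d_x^Td_s/\theta\le\Phi^+-\Phi+\theta n.$$

By (7), $d_x^Td_s/\theta=\theta u^Tw+u^TP'z+w^TPz$. Also $-u^Tw=\|u\|^2+e^Tu\ge N^2/4-n$. It follows that

$$\tfrac14\theta N^2\le\Phi^+-\Phi+2\theta n+2\delta N.\tag{10}$$

It remains to sum the last term. Lemmas 3.2 and 3.3 give $N^+\le(1+O(h))N$ and $\delta^+\le(\frac12+O(h))\delta+O(\theta^2S^2)$. Since $\theta^2S^2\le h\theta N$, for small $h_0$ we obtain

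$$\delta^+N^+\le\tfrac34\delta N+O(h_0)\theta N^2.$$

As $\delta_0=0$, summation yields $\sum_{k<K}\delta_kN_k=O(h_0)\sum_{k<K}\theta_kN_k^2$. Now sum (10). For small $h_0$ its last term is absorbed by the left side, and the differences of $\Phi$ add up to at most $3n$. □

### 3.3. A scalar recursion for the proximity

Fix a scale $\rho\in(0,1)$, and define normalized quantities $r$, $Q$ and $f$ by

$$r=\frac\delta\rho,\qquad Q=\frac{\rho\sigma^2}n,\qquad\theta=\rho\sqrt{\frac fn}.$$

Lemma 3.1 gives $Q_0\le9\rho$. We show that the algorithm follows the recursion $r^+=(r+fQ)/2$ closely.

**Lemma 3.5.** *There are absolute constants $\eta_0,C_0>0$ with the following property. Let $|\gamma|\le1$, $B\ge1$, $0<\eta\le\eta_0$ and $\rho\le\eta^2$, and put $\omega_k=(1+Q_k)^\gamma$. Suppose that the iterates $k=0,\dots,K$ satisfy*

$$f_k(1+Q_k)\le B\omega_k\le\eta^2/\rho.\tag{11}$$

*Then, for these $k$, we have $h_k\le h_0$, $r_k\le3B\omega_k$, and*

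$$|Q_{k+1}-Q_k|\le C_0\eta(1+Q_k),\tag{12}$$

$$\big|r_{k+1}-\tfrac12(r_k+f_kQ_k)\big|\le C_0\eta B\omega_k,\tag{13}$$

$$\big|r_{k+1}-\tfrac12r_k\big|\le C_0\eta r_k+f_k(1+Q_k).\tag{14}$$

*In particular, iterate $K+1$ is positive and has $\delta\le1/10$.*

*Proof.* Put $Z=z/\rho$ and $G=\rho u^2/n$, so that $\|Z\|=r$ and $\|G\|=Q$. Define

$$\beta_0=0,\qquad\beta_{k+1}=\tfrac12(\beta_k+f_k),\qquad E_k=Z_k-\beta_kG_k.$$

We prove by induction that

$$\beta_k(1+Q_k)\le2B\omega_k,\qquad\|E_k\|\le C_1\eta B\omega_k,\tag{15}$$

where $C_1$ is chosen below and $\eta_0\le1/C_1$. This is clear for $k=0$.

Assume (15) for some $k\le K$. Then $r_k\le3B\omega_k$, so $\delta_k\le3\eta^2$. Moreover $\rho S_k^2/n\le2(1+Q_k)$, whence

$$\theta_k^2S_k^2\le2\rho f_k(1+Q_k)\le2\eta^2.$$

Thus $h_k\le2\eta\le h_0$ for small $\eta_0$. From $\|u\|\le n^{1/4}\sigma$ we get $\theta_k^2\|u_k\|/\rho\le f_k\sqrt{\rho Q_k}\le\eta f_k(1+Q_k)$. By (9), the vector $W_k=Z_{k+1}-\frac12(Z_k+f_kG_k)$ satisfies

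$$\|W_k\|=O(\eta)\big(r_k+f_k(1+Q_k)\big)=O(\eta B\omega_k).$$

The first of these bounds implies (14). Lemma 3.2 gives

$$\|G_{k+1}-G_k\|=O(h_k)\rho S_k^2/n=O(\eta)(1+Q_k).$$

This implies (12), and $\omega_{k+1}/\omega_k=1+O(\eta)$. Since $\beta_{k+1}(1+Q_k)\le\frac32B\omega_k$, the first part of (15) follows for $k+1$. Next,

$$E_{k+1}=\tfrac12E_k+W_k-\beta_{k+1}(G_{k+1}-G_k).$$

Hence $\|E_{k+1}\|\le(C_1/2+C_2)\eta B\omega_k$, with $C_2$ independent of $C_1$. Taking $C_1=4C_2$, and then $\eta_0$ small, completes the induction.

Finally, $|r_k-\beta_kQ_k|\le\|E_k\|$. Together with the same bound for $k+1$ and with (12), this gives (13). □

**Lemma 3.6.** *Suppose that (11) holds throughout a run, and that among any $T$ consecutive iterates one satisfies $\sqrt f\,(1+Q)\ge\kappa$, where $0<\kappa\le1$. Then the algorithm stops after $O\big(T\sqrt n\,L/(\kappa\rho)\big)$ iterations.*

*Proof.* If it has not stopped at iterate $K$, then $2\nu_KR\ge\varepsilon$. Thus $\sum_{k<K}\theta_k\le\log(1/\nu_K)=O(L)$. Since $Q_k\le\|u_k\|^2/n$, Lemma 3.4 gives

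$$\Big\lfloor\frac KT\Big\rfloor\frac{\kappa\rho}{\sqrt n}\le\sum_{k<K}\theta_k(1+Q_k)=O(L).\qquad\square$$

### 3.4. A non-increasing rule for $\theta$

For an integer $p\ge1$ and a constant $\rho_1>0$, consider

$$F(\delta)=\frac{\rho}{\sqrt n}\max\Big\{1,\frac\delta\rho\Big\}^{-p},\qquad\rho=\rho_1\,2^{-30p}\,n^{-1/(2p+1)}.\tag{16}$$

**Theorem 3.7.** *There is an absolute constant $\rho_1>0$ for which the rule (16) is tolerant for all $p$ and $n$. Under (1), and for any estimates $\tilde\delta\in[\delta/2,2\delta]$, the algorithm stops after at most*

$$2^{O(p)}\,n^{\frac12+\frac1{2p+1}}\,L$$

*iterations. For $p=\lceil\sqrt{\log n}\,\rceil$ this is $\sqrt n\,2^{O(\sqrt{\log n})}L$.*

*Proof.* We use Lemma 3.5 with $\gamma=1/(2p+1)$, $B=32^{2p}$ and $\eta=\eta_1/B$. Here $\eta_1=\min\{1,\eta_0,1/(8C_0)\}$, and we take $\rho_1=\eta_1^2/3$. The error in (13) is then at most $\omega_k/8$, and (12) gives $0.9\le\omega_{k+1}/\omega_k\le1.1$.

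While $\delta\le1/5$, Lemma 3.1 gives $\omega\le(26n)^\gamma\le3n^\gamma$, which is the second inequality of (11). Write $\tilde r=\tilde\delta/\rho$, so that $f=\max\{1,\tilde r\}^{-2p}$. Since $1+Q=\omega^{2p+1}$, the first inequality of (11) follows from

$$\max\{1,r_k\}\ge\omega_k/16.\tag{17}$$

We prove (17) by induction. It holds for $k=0$, because $Q_0\le9$. If $\omega_k\le8$, it holds trivially for $k+1$. Let $\omega_k>8$, so that $Q_k\ge\omega_k^{2p+1}/2$. Either $r_k\ge\omega_k/2$, or $\tilde r_k\le\omega_k$ and hence $f_kQ_k\ge\omega_k/2$. In both cases (13) gives $r_{k+1}\ge\omega_k/8\ge\omega_{k+1}/16$. So (11) always holds, and the rule is tolerant.

If $r_k\le4\omega_k$, then $\sqrt{f_k}(1+Q_k)\ge8^{-p}$. If $r_k>4\omega_k$, then $f_kQ_k\le\omega_k$, and (13) gives $r_{k+1}\le\frac{21}{32}r_k$. In that case $r/\omega$ is multiplied by at most $3/4$. As $r/\omega\le3B$, this can happen only $O(p)$ times in succession. Lemma 3.6 applies with $T=O(p)$ and $\kappa=8^{-p}$. □

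### 3.5. An optimal rule for $\theta$

Let $t$ be a large integer and put $g=2^{3/(3t+1)}$, so that $\log_g2=t+\frac13$. Write each $r>0$ as

$$\log_gr=-i+\xi,\qquad i\in\mathbb Z,\quad-\tfrac12\le\xi<\tfrac12.$$

Call $r$ *marked* if $i\ge0$ and $|\xi|\le0.3$. The value $r=0$ is unmarked. Define

$$j(r)=\begin{cases}\max\{0,\lfloor i+2\xi+\frac12\rfloor\}&\text{if $r$ is marked},\\0&\text{otherwise.}\end{cases}$$

The rule is

$$F(\delta)=\rho\sqrt{\frac{f(\delta/\rho)}n},\qquad f(r)=g^{-j(r)}\Big(2g^{-j(r)}-\min\{r,\tfrac32\}\Big).\tag{18}$$

It acts on the guess $Q=g^j$ and aims at $r^+=g^{-j}$. If the guess is nearly right, then the integer $i$ read from $r^+$ recalls the guess, and the offset $\xi$ measures half of its error. If the speed is far below the guess, then $r$ is halved at each step and soon becomes unmarked, which resets the guess.

Put $\ell=\log g$, and fix an integer $J\ge3$ with $g^{-J}\le\ell^2$. We use Lemma 3.5 with $\gamma=-1$, $B=9$ and $\rho=\eta^2/9$. First $t$ is chosen large, and then $\eta$ is chosen small in terms of $t$ and $J$. Neither depends on $n$. In particular, all errors of the form $O(\ell+\eta g^J/\ell)$ below are at most $0.01$, and we write $\approx$ for equality up to $0.01$.

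For an iterate, let $j=j(r)$ and $q=\log_gQ$, with $\log_g0=-\infty$. The iterate is called

* *low* if $q\le0.1$;
* *locked* if $r$ is marked and $|q-j|\le0.55$;
* *good* if it is low or locked, and $r\le3/2$.

**Lemma 3.8.** *Suppose that the iterates $0,\dots,K$ are good. Then they satisfy (11) and have the following properties.*

(i) *Each step from one of them gives $r^+\le3/2$. If the step starts at a locked iterate and $q^+\ge0$, then the next iterate is locked.*

(ii) *If two consecutive ones are low and have $j>J$, then the next iterate has $j=0$.*

(iii) *If $J+4$ consecutive ones have $0\le q\le0.1$, then one of these is locked.*

*Proof.* For marked $r$ we have $|i-j|\le1$, so

$$r=g^{-j}(1+O(\ell)),\qquad f=g^{-2j}(1+O(\ell)).\tag{19}$$

A locked iterate therefore has $f(1+Q)^2\le4+O(\ell)$. Since $f\le2$, a low iterate has $f(1+Q)^2\le8+O(\ell)$. This proves (11), as $\omega\le1$. Substituting (18) in (13), we find

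$$g^jr^+=1+\Big(1-\frac{g^jr}2\Big)(g^{q-j}-1)+O\Big(\frac{\eta g^j}{1+Q}\Big).\tag{20}$$

By (19), it follows that

$$\log_gr^+\approx-j+\tfrac12(q-j)\qquad\text{if $r$ is marked and }|q-j|\le3.\tag{21}$$

(i) At a low iterate, (20) and $0\le g^jr\le2$ give $r^+\le g^{0.1}+O(\eta)\le3/2$. At a locked iterate, (21) shows that $i^+=j$ and $|\xi^+|\le0.285$. So $r^+$ is marked, and in particular $r^+\le3/2$. By (12), $q^+\approx q$. Hence $|i^++2\xi^+-q^+|\le0.03$. If $q^+\ge0$, then $j^+$ is an integer nearest to $i^++2\xi^+$, and $|j^+-q^+|\le0.53$.

(ii) At a low iterate with $j>J$, (19) gives $f(1+Q)=O(\ell^2r)$. By (14),

$$\log_gr^+\approx\log_gr-t-\tfrac13.\tag{22}$$

Suppose that the three successive values of $r$ were all marked. Then $\xi$, $\xi-\frac13$ and $\xi-\frac23$ would all lie within $0.32$ of integers. This is impossible, since one of them is at distance at least $1/3$ from $\mathbb Z$. The first two values are marked, so the third is not.

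(iii) Consider a step between two of the given iterates. If $j=0$, then (20) gives $-0.01\le\log_gr^+\le0.11$. Thus $r^+$ is marked, $j^+=0$, and the next iterate is locked. It is enough to find $j=0$ among the first $J+3$ iterates.

We claim that $j\ge1$ implies $j^+=0$ or $j^+\ge j+1$.

* If $j=1$, then (21) gives $\log_gr^+\in[-1.51,-1.44]$, so $j^+=0$.
* If $j=2$, then (21) gives $\log_gr^+\in[-3.01,-2.94]$, so $j^+=3$.
* If $j\ge3$, then $\log_gr^+\le-j-1.44$. For $j\le J$ this follows from (19), (20) and $g^{q-j}\le g^{-2.9}$. For $j>J$ it follows from (22). Hence either $r^+$ is unmarked, or $i^+\ge j+2$ and $j^+\ge j+1$.

Consequently, if none of the first $J+2$ iterates has $j=0$, then the last two of them have $j>J$. By (ii), the next one has $j=0$. □

We can now prove the main result.

**Theorem 3.9.** *There are absolute constants $t$ and $\rho$ for which the rule (18) has the following property. For every LO problem satisfying (1), the algorithm in Figure 1 keeps $x,s>0$ and $\delta\le1/5$, and stops after*

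$$O\left(\sqrt n\,\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}\varepsilon\right)$$

*iterations, each consisting of one full-Newton step.*

*Proof.* We first show that all iterates are good. The starting point has $r_0=0$ and $Q_0\le9\rho<1$, so it is low. Let the iterates $0,\dots,K$ be good. Then $r_{K+1}\le3/2$ by Lemma 3.8(i).

Suppose that iterate $K+1$ is not low, and let $k_0\le K$ be the last index with $q_{k_0}<0$. We take $\eta$ so small that $2(1+C_0\eta)^{J+4}\le1+g^{0.1}$. By (12), more than $J+4$ steps are needed to pass from $q<0$ to $q>0.1$. So $k_0+J+4\le K$, and the iterates $k_0+1,\dots,k_0+J+4$ have $0\le q\le0.1$. One of them is locked, by Lemma 3.8(iii). By Lemma 3.8(i), so are all later iterates up to $K+1$. This completes the induction, and Lemma 3.5 gives positivity and $\delta\le1/5$.

Now take three consecutive iterates. If one is locked, it has $\sqrt f(1+Q)\ge1/2$ by (19). Otherwise all three are low, and one has $j\le J$ by Lemma 3.8(ii). For that iterate, $\sqrt f\ge g^{-J}/2$. Lemma 3.6, with $T=3$ and $\kappa=g^{-J}/2$, gives the bound. □

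**Remark 3.10.** The rule (18) does not need the exact value of $\delta$. If $\delta$ is supplied with relative error at most $\eta$, then (13) and (14) hold for the supplied values, with their right sides multiplied by an absolute constant. The proof above then applies to those values.

## 4. Lower bounds

All problems in this section have $c=0$, $y^*=0$, $s^*=0$ and $\zeta=1$.

### 4.1. Arbitrary rules

**Theorem 4.1.** *Let $n\ge16$, and let $F$ keep the iterates positive on every problem with $n$ variables satisfying (1). Then $F(0)<2/\sqrt n$, and on one such problem the algorithm needs at least $\frac14\sqrt n\,L$ iterations.*

*Proof.* Take $A=(\sqrt{n-1},1,\dots,1)$, $b=0$ and $x^*=0$. At the starting point $u=-P'e$, whose first entry is $-(1+\sqrt{n-1})/2$. Positivity of $x^+=e+F(0)u$ forces $F(0)<2/\sqrt n$.

Next take $A=e^T$, $b=n$ and $x^*=e$, so that $R=n$. By (4), every iterate is $(e,0,\nu e)$ and has $\delta=0$. After $K$ steps,

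$$x^Ts=n(1-F(0))^K\ge n\exp(-4K/\sqrt n).\qquad\square$$

### 4.2. Problems with high speed

For $\alpha\in[1/8,1/4]$ and an integer $M\ge1$, an *$(\alpha,M)$-block* has $M+2$ variables and the constraints

$$\alpha x_1-x_2=\alpha,\qquad x_2+x_i=0\quad(3\le i\le M+2).$$

Here subscripts denote components. Any problem made of such blocks on disjoint sets of variables satisfies (1), with $x^*=(1,0,\dots,0)$ in each block. It has $R=n$ if $n\ge4$.

**Lemma 4.2.** *At an iterate of such a problem with $\delta\le1/5$, every block satisfies*

$$\alpha x_1-x_2=\alpha-\nu,\qquad\sigma\ge\frac{0.8\,\nu}{\alpha x_1+x_2}.$$

*If $\nu\le1/4$, then also $\min\{\alpha x_1,x_2\}\le11/M$.*

*Proof.* The equation is part of (3). By (6), $A(\pi u)=\nu r_b^0$. The first row of the block reads $\alpha x_1u_1/v_1-x_2u_2/v_2=\nu$, which gives the bound on $\sigma$.

For $i\ge3$, (3) gives $x_2+x_i=2\nu$, so $s_i=\nu v_i^2/x_i\ge0.32$. The vector $(1/\alpha,1,-1,\dots,-1)$ lies in the null space of the block, and $A^Ty+s=\nu e$. For $\nu\le1/4$ it follows that

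$$0.07M\le\sum_{i\ge3}s_i-\nu M\le\frac{s_1}\alpha+s_2\le\frac{0.72}{\min\{\alpha x_1,x_2\}}.\qquad\square$$

### 4.3. Non-increasing rules

A tolerant rule need not keep $h$ small, so we need estimates for longer steps. Let $\phi(\xi)=\xi-\xi^2$. Denote by $U$ and $V$ the norms of the positive and negative parts of $\phi(z)$. For $\delta\le1/5$,

$$U\le\delta,\qquad V\le1.2\delta,\qquad U+V\ge0.8\delta.\tag{23}$$

**Lemma 4.3.** *Let $n\ge10^4$. A step between two iterates with $\delta,\delta^+\le1/5$ and $\theta\le2/\sqrt n$ satisfies:*

(a) $\theta\sigma\le\theta n^{1/4}+2\delta+\sqrt{\delta+3\delta^+}$;

(b) *the hypotheses of Lemma 3.2;*

(c) $\delta^+\le0.8\delta+2\theta^2S^2$;

(d) $U^+\ge U/2-3\theta^2\sqrt n$ *and* $V^+\le V/2+3\theta^2\sqrt n$.

*Proof.* By (5), $\|d_xd_s\|\le\delta+3\delta^+$. The identity $d_x^2=d_x(z-\theta e)-d_xd_s$ gives $\|d_x\|_4\le\|z-\theta e\|_4+\|d_xd_s\|^{1/2}$. Now (a) follows from (7).

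By (a), $h\le2$. So the entries of $x^+/x$ and $s^+/s$ are at most $3.5$. Their product is $(1-\theta)(v^+/v)^2\ge0.4e$, which proves (b).

From $z^+(e+v^+)=z-d_xd_s/(1-\theta)$ we get $1.8\delta^+\le\delta+h^2/0.95$. Since $h^2\le2\theta^2S^2+0.4\delta$, this proves (c).

Finally, $d_xd_s\le(z-\theta e)^2/4\le(1.1z^2+11\theta^2e)/4$. Hence

$$z^+\ge\tfrac12\big(e-(v^+)^2\big)\ge\psi(z)-1.5\theta^2e,\qquad\text{where }\psi(\xi)=\xi/2-0.15\xi^2.$$

For $|\xi|\le1/5$ we have

$$\phi(\psi(\xi))=\xi/2-\big(0.15+(0.5-0.15\xi)^2\big)\xi^2\ge\phi(\xi)/2.$$

On $[-1/4,1/4]$ the function $\phi$ is increasing, with slope at most 2. Thus $\phi(z^+)\ge\phi(z)/2-3\theta^2e$, and (d) follows. □

**Theorem 4.4.** *There is an absolute constant $\kappa_0>0$ such that the following holds for all sufficiently large $n$. For every non-increasing tolerant rule, there are a problem with $n$ variables satisfying (1), with $\zeta=\varepsilon=1$ and $L=\log n$, and estimates $\tilde\delta\in[\delta/2,2\delta]$, for which the algorithm needs at least $\sqrt n\,2^{\kappa_0\sqrt{\log n}}$ iterations.*

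*Proof.* Say that an iterate has *level* $j\ge1$ if $4^{-j-1}<\delta\le4^{-j}$, and level $\infty$ if $\delta=0$. At level $j$ we supply the estimate $4^{-j}/2$, so that the update is $\vartheta_j=F(4^{-j}/2)$. Put $\vartheta_0=0$. By Theorem 4.1,

$$0<\vartheta_1\le\vartheta_2\le\dots\le F(0)<2/\sqrt n.$$

Hence Lemma 4.3 applies to every step. Since $x^Ts\ge0.64n\nu$, the algorithm cannot stop while $\nu\ge1/8$. We may assume that $\nu$ eventually falls below $1/8$ on each problem used below, since otherwise there is nothing to prove.

*Step 1: the updates grow slowly with the level.* We show that

$$\vartheta_{j+1}=O(2^j\vartheta_j+1/n)\qquad(j\ge0).\tag{24}$$

Run the algorithm on a single $(1/5,n-2)$-block. Tolerance holds for every $\varepsilon$, so we may ignore the stopping test. At the step with $\nu\ge\alpha>\nu^+$, Lemmas 4.2 and 4.3(b) give

$$\alpha x_1\le x_2\le10x_2^+\le110/(n-2).$$

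So some iterate has $S\ge\kappa_1n$, for an absolute constant $\kappa_1>0$.

Let $C$ be a constant with $|\log(S^+/S)|\le Ch$ in Lemma 3.2, and put $\kappa_2=\exp(-10C)/10$. Let $\Sigma$ be the largest number with $\Sigma\le\kappa_1n$ and $2^j\vartheta_j\Sigma\le\kappa_2$. It suffices to prove $\vartheta_{j+1}=O(1/\Sigma)$, which is clear if $\Sigma\le4\sqrt n$.

Otherwise $\Sigma$ exceeds the initial value of $S$. The first iterate with $S\ge\Sigma$ then has $S\le\exp(2C)\Sigma$. Starting there, consider the steps for as long as they satisfy $\theta S\le\sqrt\delta/5$. Each has $h\le\sqrt\delta$, and $\delta^+\le0.88\delta$ by Lemma 4.3(c). Their values of $h$ therefore add up to at most 8. Thus, before and after each of these steps,

$$\exp(-8C)\Sigma\le S\le\exp(10C)\Sigma.$$

In this range, an iterate of level at most $j$ has $\theta S\le2^{-j}/10\le\sqrt\delta/5$. So such steps continue until the level is at least $j+1$. At that iterate $\vartheta_{j+1}S\le h\le2$, which proves (24).

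By induction, (24) gives

$$2^j\vartheta_j\le2^{O(j^2)}/n\qquad(j\ge1).\tag{25}$$

*Step 2: a sustained speed traps the proximity.* Let $B$ be a large absolute constant. For $\Sigma\in[\sqrt n,n^{0.6}]$, let $j_\Sigma$ be the least $j$ with $2^j\vartheta_j\Sigma\ge B$. We construct a problem that needs

$$\Omega\Big(\frac n{\Sigma^2\vartheta_j}\Big)\quad\text{iterations, where }j=j_\Sigma.\tag{26}$$

Put $M=\lceil230\Sigma\rceil$ and $H=\lfloor n/(M+2)\rfloor$. Take $H$ blocks with parameters $(1/4-i/M,\,M)$, for $0\le i<H$, and enlarge one block so that there are $n$ variables. The interval $\mathcal I=[1/4-H/M,\,1/4]$ lies in $[1/8,1/4]$ and has length $\Omega(n/\Sigma^2)$. If $\nu\in\mathcal I$, some block has $|\alpha-\nu|\le1/M$. Lemma 4.2 then gives $\alpha x_1+x_2\le23/M$, and so $\sigma\ge\Sigma$.

Put $d=4^{-j}$. Consider a step with $\nu\in\mathcal I$ that starts at level at least $j$. Then $\delta\le d$ and $\theta^2\Sigma^2\ge B^2d$. Lemma 4.3(a) gives $\theta^2\Sigma^2=O(\delta+\delta^+)$. For large $B$ we conclude that

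$$\delta^+=\Omega(\theta^2\Sigma^2)=\Omega(B^2d),$$

and in particular $\delta^+>d$. For large $B$ and $n$, Lemma 4.3(d) gives $V^+\le0.6d+3\theta^2\sqrt n\le\delta^+/200$. By (23), the new iterate satisfies

$$100V\le U+d.\tag{27}$$

Next consider a step that starts at a level less than $j$ and at which (27) holds. The minimality of $j$ gives $\theta\le\vartheta_{j-1}<2B\sqrt d/\Sigma$. So $3\theta^2\sqrt n\le d/1000$ for large $n$. By Lemma 4.3(d),

$$100V^+\le U/2+0.6d\le U^++d,$$

so (27) persists. Moreover $\delta>d$, and (23) and (27) give $U\ge0.78\delta$. Hence $\delta^+\ge U^+>d/4$, and the next level is at most $j$.

It follows that, after the first iterate in $\mathcal I$ of level at least $j$, no later iterate in $\mathcal I$ has level greater than $j$. So all steps that start in $\mathcal I$, with at most one exception, reduce $\nu$ by at most $\vartheta_j$. The exceptional step and the step that enters $\mathcal I$ together cover at most $4/\sqrt n$, which is less than half the length of $\mathcal I$ for large $n$. This proves (26).

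*Step 3: choice of the speed.* By (25), there is an absolute constant $\kappa_3>0$ with $j_\Sigma\ge2\kappa_3\sqrt{\log n}$ for all $\Sigma\in[\sqrt n,n^{0.6}]$. Put $\Lambda=2^{\kappa_3\sqrt{\log n}}$, which is at most $n^{0.1}$ for large $n$, and let $j=j_{\Lambda\sqrt n}$. Then $2^j\ge\Lambda^2$. By (24) and the minimality of $j$, we have $\vartheta_j=O(1/(\Lambda\sqrt n))$.

Now take

$$\Sigma=\max\{\sqrt n,\ B/(2^j\vartheta_j)\}.$$

Then $\Sigma\le\Lambda\sqrt n$ and $j_\Sigma=j$. If $\Sigma=\sqrt n$, the bound (26) is $\Omega(1/\vartheta_j)=\Omega(\Lambda\sqrt n)$. Otherwise

$$\frac n{\Sigma^2\vartheta_j}=\frac{n2^j}{B\Sigma}\ge\frac{\Lambda\sqrt n}B.$$

In both cases the theorem follows, with $\kappa_0=\kappa_3/2$. □

## 5. Conclusions

We have determined how much the algorithm of [1] can gain by adapting its barrier update to the proximity. Under assumption (1), the optimal worst-case bound is $\Theta(\sqrt n\,L)$. Thus the order that Roos [12] sought is attained with one full-Newton step per iteration, without an embedding, a line search or a memory. Within the class of non-increasing tolerant rules, an additional factor $2^{\Theta(\sqrt{\log n})}$ is necessary and sufficient in the worst case.

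The constants in our upper bounds are large, and we make no claim about the practical performance of the rules (16) and (18). The proof of Theorem 4.4 uses both monotonicity and tolerance. We do not know whether either assumption alone excludes the bound $O(\sqrt n\,L)$.
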